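# Weaker Residual Conditions for the Gauss-Newton-Secant Method, Sharp for Twice Differentiable Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The local convergence theorem of Argyros, Shakhno and Shunkin for the Gauss-Newton-Secant method requires $B(L_0+2M_0)\eta<1$. Here $\eta$ bounds the residual, $B$ bounds the inverse normal matrix, and $L_0,M_0$ are center-Lipschitz constants. Suppose that the derivative and the divided difference used by the method are differentiable at a minimizer with quadratic growth. We show that the condition can then be replaced by $BL_0\eta+4(BM_0\eta)^2<1$, and by $B\max\{L_0,M_0\}\eta<1$ for symmetric divided differences. Both thresholds are sharp. For continuously differentiable derivatives and divided differences, they also apply to degenerate minimizers that are isolated stationary points. At such isolated minimizers we also obtain a criterion and an explicit convergence radius under Lipschitz-type conditions alone. This criterion is sharp when the differentiated part of the residual is affine.

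**Keywords:** nonlinear least squares problem; differential-difference method; divided differences; nonzero residual; sharp convergence criterion

**MSC:** 65H10; 65K05; 49M15

## 1. Introduction

When a nonlinear model is fitted to measurements, the residual rarely vanishes at the best fit. Its size can decide whether an iterative method converges at all. The problem is

$$\min_{x} f(x),\qquad f(x)=\tfrac12\|R(x)\|^2, \tag{1}$$

where $R$ maps $\mathbb R^p$ to $\mathbb R^m$ and $m\ge p$. Many methods for (1) have the form

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TR(x_n),\qquad n=0,1,\dots \tag{2}$$

The choice $A_n=R'(x_n)$ gives the Gauss-Newton method [1–3], and a divided difference gives the secant type method [4]. For $R=F+G$, Shakhno and Shunkin [5] combined the derivative of $F$ with a divided difference of $G$. This is the Gauss-Newton-Secant method.

Argyros, Shakhno and Shunkin [6, Theorem 1] proved its local convergence under center and restricted Lipschitz conditions, provided that

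$$B(L_0+2M_0)\eta<1. \tag{3}$$

The constants are defined in (6) and (7) below. Later work treats generalized Lipschitz conditions [7] and Kurchatov's differences [8]. To our knowledge, all these analyses retain a restriction of type (3), in which the contributions of $F$ and $G$ are added.

In this work we weaken (3) by using two further facts: $x^*$ minimizes $f$, and the secant equation relates consecutive values of $f$. We obtain the following results.

- Under Lipschitz-type conditions, the method converges locally at a minimizer that is an isolated stationary point whenever (13) below holds. For the secant type method with a symmetric divided difference, this doubles the admissible residual (Theorem 1).
- If $F'$ and the divided difference are differentiable at a minimizer with quadratic growth, the weaker criterion (29) suffices. It admits residuals up to three times larger than (3). With continuous differentiability, it is enough that the minimizer be an isolated stationary point (Theorem 2).
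- The threshold in (29) is sharp, even for strongly convex $f$ (Theorem 3).

In particular, the method can converge at minimizers that repel the Gauss-Newton method with the exact Jacobian.

Several tools come from elsewhere. The three-point condition on divided differences goes back to Schmidt [9]. Inequality (23) is the interpolation inequality of Taylor, Hendrickx and Glineur [10]. Summing quadratic inequalities along the iterates is in the spirit of [11], and the linearized iteration resembles Polyak's two-step method [12].

Section 2 states the problem. Sections 3 and 4 contain the analysis for Lipschitz and for differentiable data, respectively. Section 5 gives examples, and Section 6 concludes.

## 2. Description of the Problem

Let $D\subseteq\mathbb R^p$ be open and let $R=F+G$, where $F:D\to\mathbb R^m$ is continuously differentiable and $G:D\to\mathbb R^m$ is continuous. A divided difference of $G$ is a map $G(\cdot,\cdot):D\times D\to\mathbb R^{m\times p}$ with

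$$G(x,y)(x-y)=G(x)-G(y). \tag{4}$$

Put $A(x,y)=F'(x)+G(x,y)$. Given $x_{-1},x_0$, the Gauss-Newton-Secant method is

$$x_{n+1}=x_n-(A_n^TA_n)^{-1}A_n^TR(x_n),\qquad A_n=A(x_n,x_{n-1}). \tag{5}$$

It *converges locally* at $x^*$ if it is well defined and converges to $x^*$ for all $x_{-1},x_0$ near $x^*$.

We use Euclidean and spectral norms. Throughout, $x^*\in D$ is a local minimizer of $f$, and $G'(x^*)=G(x^*,x^*)$. We write $f_*=f(x^*)$, $R_*=R(x^*)$ and $A_*=A(x^*,x^*)$, so that $A_*^TR_*=0$. We assume that $H=A_*^TA_*$ is invertible and

$$\|H^{-1}\|\le B,\qquad \|R_*\|\le\eta. \tag{6}$$

Let $\Omega(r)=\{x:\|A_*(x-x^*)\|\le r\}$.

Method (5) is invariant under the substitution $x\mapsto H^{1/2}(x-x^*)$, with divided differences multiplied on the right by $H^{-1/2}$. Each Lipschitz-type condition below then holds with its constants multiplied by $B$. **All proofs use these normalized variables.** Thus, in the proofs, $x^*=0$, $A_*^TA_*=I$, and $\Omega(r)$ is a ball.

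## 3. Local Convergence Analysis under Lipschitz Conditions

We first list the conditions to be compared. Each is imposed for all points in a neighborhood of $x^*$.

**Definition 1.** The center-Lipschitz conditions of [6] are

$$\|F'(x)-F'(x^*)\|\le L_0\|x-x^*\|,\qquad \|G(x,y)-G(x^*,x^*)\|\le M_0(\|x-x^*\|+\|y-x^*\|). \tag{7}$$

**Definition 2.** The Lipschitz conditions of [5] are

$$\|F'(x)-F'(y)\|\le L\|x-y\|, \tag{8}$$

$$\|G(x,y)-G(u,v)\|\le M_1(\|x-u\|+\|y-v\|). \tag{9}$$

**Definition 3.** The divided difference satisfies the three-point condition with constants $M,N\ge0$ if

$$\|G(x,y)-G(y,z)\|\le M\|x-z\|+N(\|x-y\|+\|y-z\|). \tag{10}$$

It is *symmetric* if $G(x,y)=G(y,x)$.

**Remark 1.** Condition (9) implies (10) with $(M,N)=(0,M_1)$. For a symmetric divided difference, it also implies (10) with $(M,N)=(M_1,0)$. Symmetry holds for $p=1$ and for $G(x,y)=\int_0^1G'(y+t(x-y))\,dt$. It can always be obtained by passing to $\frac12(G(x,y)+G(y,x))$, which preserves (7) and (9).

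Taking two adjacent points equal in (10) gives

$$\max\{\|G(x,y)-G(x,x)\|,\ \|G(x,y)-G(y,y)\|\}\le(M+N)\|x-y\|. \tag{11}$$

Hence (10), like (9), makes $G$ continuously differentiable near $x^*$, with $G'(x)=G(x,x)$.

Set

$$\ell=BL\eta,\qquad \mu=BM\eta,\qquad \nu=BN\eta,\qquad K=B(L+2M+4N). \tag{12}$$

**Theorem 1.** *Let (6) hold, let (8) and (10) hold near $x^*$, and let the minimizer $x^*$ be an isolated stationary point of $f$. Suppose that $\ell<1$ and*

$$\Theta:=1-\ell-2\nu-\mu\sqrt{1-\ell^2}>0. \tag{13}$$

*Choose $\rho>0$ so small that $48K\rho\le\Theta$, conditions (8) and (10) hold on $\Omega(2\rho)\subset D$, and $f>f_*$ and $\nabla f\ne0$ on $\Omega(\rho)\setminus\{x^*\}$. Define*

$$\omega=\min\{f(x)-f_*:\ \rho/2\le\|A_*(x-x^*)\|\le\rho\},\qquad r_*=\Theta\sqrt\omega/100. \tag{14}$$

*Then, for $x_{-1},x_0\in\Omega(r)$ with $r\le r_*$, method (5) is well defined, stays in $\Omega(\rho/2)$, and converges to $x^*$. If, in addition,*

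$$\|H^{-1/2}\nabla f(x)\|\ge\sigma\|A_*(x-x^*)\|\quad\text{on }\Omega(\rho) \tag{15}$$

*for some $\sigma\in(0,1]$, then*

$$\|A_*(x_n-x^*)\|\le\frac{240\,r}{\sigma\Theta}\,q^{\lfloor n/2\rfloor},\qquad q=\sqrt{1-(\sigma\Theta/70)^2},\qquad n\ge0. \tag{16}$$

**Proof.** A local minimizer that is an isolated stationary point is strict. Hence $\rho$ exists and $\omega>0$. Write

$$\varepsilon=K\rho,\quad d_j=x_j-x_{j-1},\quad f_j=f(x_j),\quad J_j^2=\|d_j\|^2+\|d_{j+1}\|^2,\quad E_j^2=J_j^2+f_j-f_*.$$

Steps 1 and 2 use $\varepsilon\le1/48$ but not (13). They will be used again in Section 4.

*Step 1. Relations between consecutive steps.* Let $x,y\in\Omega(\rho)$. By (8), and by (10) for the triples $(x,y,0)$ and $(y,0,0)$,

$$\|A(x,y)-A_*\|\le K\max\{\|x\|,\|y\|\}\le\varepsilon. \tag{17}$$

This also applies to $R'(x)=A(x,x)$. Thus the singular values of $A=A(x,y)$ lie in $[1-\varepsilon,1+\varepsilon]$, we have $\|I-A^TA\|\le3\varepsilon$, and

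$$(1-\varepsilon)\|x-y\|\le\|R(x)-R(y)\|\le(1+\varepsilon)\|x-y\|.$$

Suppose that $x_{-1},\dots,x_n\in\Omega(\rho)$. Then $x_{n+1}$ is defined, and $z_j=R(x_j)+A_jd_{j+1}$ satisfies $A_j^Tz_j=0$ for $0\le j\le n$.

For $1\le j\le n$, put $w_j=R(x_j)-R(x_{j-1})-A_{j-1}d_j$. Since $z_j=z_{j-1}+w_j+A_jd_{j+1}$, we get

$$A_j^TA_jd_{j+1}+A_j^Tw_j+(A_j-A_{j-1})^Tz_{j-1}=0.$$

Here $\|w_j\|\le2\varepsilon\|d_j\|$, $\|z_{j-1}-R_*\|\le4\rho$ and $\|A_j-A_{j-1}\|\le K(\|d_j\|+\|d_{j-1}\|)$. Therefore

$$\|d_{j+1}+(A_j-A_{j-1})^TR_*\|\le\varepsilon(3\|d_{j+1}\|+7\|d_j\|+4\|d_{j-1}\|). \tag{18}$$

Next, (4) gives $A_jd_j=R(x_j)-R(x_{j-1})+\tau_j$, where

$$\tau_j=F(x_{j-1})-F(x_j)+F'(x_j)d_j,\qquad \|\tau_j\|\le\tfrac12K\|d_j\|^2.$$

Expanding $2\langle z_j,A_jd_j\rangle=0$, we obtain

$$2(f_j-f_{j-1})+\|R(x_j)-R(x_{j-1})\|^2+2\langle R(x_j),\tau_j\rangle+2\langle A_jd_{j+1},A_jd_j\rangle=0.$$

The last three terms are bounded below, respectively, by

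$$(1-2\varepsilon)\|d_j\|^2,\qquad 2\langle R_*,\tau_j\rangle-2\varepsilon\|d_j\|^2,\qquad 2\langle d_{j+1},d_j\rangle-3\varepsilon J_j^2.$$

Hence

$$\|d_j\|^2+2\langle d_{j+1},d_j\rangle+2\langle R_*,\tau_j\rangle\le2(f_{j-1}-f_j)+\varepsilon(7\|d_j\|^2+3\|d_{j+1}\|^2). \tag{19}$$

Finally, $\nabla f(x_j)=(R'(x_j)-A_j)^TR(x_j)-A_j^TA_jd_{j+1}$ for $0\le j\le n$. By (11),

$$\|\nabla f(x_j)\|\le(K\eta+2\varepsilon)\|d_j\|+2\|d_{j+1}\|. \tag{20}$$

*Step 2. An estimate that implies convergence.* Suppose there is $\kappa\ge1$ such that

$$\sum_{j=0}^{n+1}\|d_j\|^2+f_n-f_*\le\kappa^2E_0^2\quad\text{whenever } n\ge1 \text{ and } x_{-1},\dots,x_n\in\Omega(\rho). \tag{21}$$

Let the initial points satisfy

$$x_{-1},x_0\in\Omega(\rho/2),\qquad \kappa E_0<\min\{\rho/2,\sqrt\omega\}. \tag{22}$$

Then $x_1\in\Omega(\rho)$, because $\|d_1\|\le E_0$. If $x_{-1},\dots,x_n\in\Omega(\rho)$, then (21) gives $f_n-f_*<\omega$, so $\|x_n\|<\rho/2$. It also gives $\|d_{n+1}\|<\rho/2$, so $x_{n+1}\in\Omega(\rho)$.

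By induction, all iterates lie in $\Omega(\rho/2)$ and $\sum\|d_j\|^2<\infty$. By (20), every limit point is stationary. Hence $x_n\to0$.

*Step 3. Two pointwise inequalities.* The gradient of $\varphi(x)=\langle R_*,F(x)\rangle$ is $\ell$-Lipschitz on $\Omega(2\rho)$. Write

$$\nabla\varphi(x_j)-\nabla\varphi(x_{j-1})=\ell s_j,\qquad \|s_j\|\le\|d_j\|,$$

with $s_j=0$ if $\ell=0$. At $y=(x_j+x_{j-1}+s_j)/2\in\Omega(2\rho)$ we have

$$\varphi(x_j)+\langle\nabla\varphi(x_j),y-x_j\rangle-\tfrac\ell2\|y-x_j\|^2\le\varphi(y)\le\varphi(x_{j-1})+\langle\nabla\varphi(x_{j-1}),y-x_{j-1}\rangle+\tfrac\ell2\|y-x_{j-1}\|^2.$$

Comparing the outer expressions yields

$$2\langle R_*,\tau_j\rangle\ge\ell\langle s_j,d_j\rangle-\tfrac\ell2(\|d_j\|^2-\|s_j\|^2). \tag{23}$$

Now put $\delta=1-\ell$, $P=1+\ell^2$, $\Delta=P+\delta$, $\gamma=\sqrt{(1+\ell)/\delta}$, and

$$T(a,b,s)=\|b\|^2+2\langle a,b\rangle+\ell\langle s,b\rangle-\tfrac\ell2(\|b\|^2-\|s\|^2).$$

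For all vectors $a,b,s$,

$$\begin{aligned}
&(1+\ell)\|a+\ell s\|^2-\delta\|a+b\|^2+\frac{2\delta P}{\Delta}T(a,b,s)+\frac{\ell\delta^2}{P}(\|b\|^2-\|a\|^2)\\
&\quad=\ell P\Big\|s+\frac{1+\ell}{P}a+\frac\delta\Delta b\Big\|^2+\frac{\ell\delta^4(1+\ell+\ell^3)}{P\Delta^2}\|b\|^2+\frac{\ell\delta^2}{\Delta}(\|b\|^2-\|s\|^2).
\end{aligned}$$

To verify this identity, compare the six coefficients, using

$$2P-\delta^2=(1+\ell)^2,\quad 2P-\Delta=\ell(1+\ell),\quad \Delta-1-\ell=\delta^2,\quad \Delta^2-\delta P\Delta-P^2=\delta^2(1+\ell+\ell^3).$$

The right side is nonnegative if $\|s\|\le\|b\|$. In that case, division by $\delta$ gives

$$\|a+b\|^2\le\gamma^2\|a+\ell s\|^2+c_1T(a,b,s)+c_2(\|b\|^2-\|a\|^2), \tag{24}$$

where $c_1=2P/\Delta\in[1,2]$ and $c_2=\ell\delta/P\in[0,1]$.

*Step 4. Proof of (21).* Let $x_{-1},\dots,x_n\in\Omega(\rho)$ with $n\ge1$. Put $v_j=d_{j+1}+\ell s_j$ and

$$X^2=\sum_{j=0}^{n+1}\|d_j\|^2,\qquad Y^2=\sum_{j=0}^{n}\|d_{j+1}+d_j\|^2,\qquad V=J_0+\Big(\sum_{j=1}^n\|v_j\|^2\Big)^{1/2}.$$

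Since $\|d_{j+1}\|\le\|v_j\|+\ell\|d_j\|$, Minkowski's inequality gives $X\le V+\ell X$, that is,

$$X\le V/\delta. \tag{25}$$

By (10) and (18),

$$\|v_j\|\le\mu\|d_j+d_{j-1}\|+\nu(\|d_j\|+\|d_{j-1}\|)+\varepsilon(3\|d_{j+1}\|+7\|d_j\|+4\|d_{j-1}\|),$$

and so

$$V\le E_0+\mu Y+(2\nu+14\varepsilon)X. \tag{26}$$

By (19) and (23), $\sum_{j=1}^nT(d_{j+1},d_j,s_j)\le2(f_0-f_n)+10\varepsilon X^2$. Sum (24) with $(a,b,s)=(d_{j+1},d_j,s_j)$ over $j=1,\dots,n$, and add $\|d_1+d_0\|^2\le2J_0^2$. The last term of (24) telescopes to at most $J_0^2$. Using (25) and $f_0,f_n\ge f_*$, we obtain

$$Y^2+2(f_n-f_*)\le(\gamma^2+20\varepsilon/\delta^2)V^2+4E_0^2. \tag{27}$$

In particular, $Y\le(\gamma+10\varepsilon/(\gamma\delta^2))V+2E_0$.

Since $\Theta=\delta-2\nu-\mu\gamma\delta>0$, we have $\mu<1/\gamma\le1$ and $\mu/\gamma\le\gamma^{-2}\le\delta$. Thus (25) and (26) give

$$V\le\Big(\mu\gamma+\frac{2\nu+24\varepsilon}{\delta}\Big)V+3E_0.$$

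Equivalently, $(\Theta-24\varepsilon)V\le3\delta E_0$. As $\varepsilon\le\Theta/48$, it follows that $X\le V/\delta\le6E_0/\Theta$. Substituting in (27) and using $\gamma\delta\le1$ gives $2(f_n-f_*)\le55E_0^2/\Theta^2$. Hence (21) holds with $\kappa=8/\Theta$.

*Step 5. Radius and rate.* From $\ell+2\nu<1$ and $\mu<1$ we get $K\eta=\ell+2\mu+4\nu<4$. By (17), for $x\in\Omega(\rho)$,

$$f(x)-f_*=\langle R_*,R(x)-R_*-A_*x\rangle+\tfrac12\|R(x)-R_*\|^2\le3\|x\|^2.$$

Thus $\sqrt\omega<\rho$ and $r_*<\rho/2$. For $x_{-1},x_0\in\Omega(r)$,

$$d_1=-(A_0^TA_0)^{-1}\big[A_0^T(R(x_0)-R_*)+(A_0-A_*)^TR_*\big],$$

so

$$\|d_1\|\le\frac{1+\varepsilon}{1-\varepsilon}r+\frac{4r}{(1-\varepsilon)^2}\le5.3r.$$

Consequently $E_0^2\le(4+5.3^2+3)r^2\le36r^2$ and $\kappa E_0\le0.48\sqrt\omega$. Condition (22) holds, and Step 2 proves convergence.

Assume (15), and put $t_j=\sum_{i\ge j}\|d_i\|^2$. By (20), $\sigma\|x_j\|\le5J_j$, so $E_j^2\le76J_j^2/\sigma^2$. Applying (21) to the sequence started from $x_{j-1},x_j$ gives

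$$t_j\le\kappa^2E_j^2\le\Big(\frac{70}{\sigma\Theta}\Big)^2(t_j-t_{j+2}).$$

Hence $t_{j+2}\le q^2t_j$. Since $\sqrt{t_0}\le48r/\Theta$ and $\|x_n\|\le5\sqrt{t_n}/\sigma$, estimate (16) follows. $\square$

Remark 1 now gives the following special case.

**Corollary 1.** *Let (6), (8) and (9) hold with a symmetric divided difference, and let $x^*$ be an isolated stationary point. Then method (5) converges locally if $BL\eta<1$ and*

$$B\Big(L+M_1\sqrt{1-(BL\eta)^2}\Big)\eta<1.$$

*For the secant type method ($F\equiv0$), the condition is $BM_1\eta<1$.*

**Remark 2.** With the constants of Definition 2, condition (3) reads $B(L+2M_1)\eta<1$. This is the case $(M,N)=(0,M_1)$ of (13). Corollary 1 replaces the factor $2$ by a factor of at most $1$. Isolation of $x^*$ is necessary, since (5) does not move when $x_{-1}=x_0$ is stationary. The numerical constants in (14) and (16) are not optimized, and when (3) holds, the radius in [6] may be larger.

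## 4. Local Convergence Analysis for Differentiable Data

We now determine the exact threshold when second-order information exists at the solution.

**Definition 4.** The data are *twice differentiable at $x^*$* if $F'$ is Fréchet differentiable at $x^*$ and $G(\cdot,\cdot)$ is Fréchet differentiable at $(x^*,x^*)$. We write the latter derivative as $(a,b)\mapsto G_1a+G_2b$.

If $G$ is $C^2$ near $x^*$, the integral and the usual coordinatewise divided differences are continuously differentiable there. Definition 4 itself does not require $G$ to be differentiable at points other than $x^*$.

In this section $\ell,\mu,\nu$ are defined by (12), but $L,M,N\ge0$ need only satisfy

$$\|F''(x^*)a\|\le L\|a\|,\qquad \|G_1a+G_2b\|\le M\|a+b\|+N(\|a\|+\|b\|) \tag{28}$$

for all $a,b$. These inequalities follow from (8) and (10) by differentiation.

**Theorem 2.** *Let the data be twice differentiable at $x^*$, and let (6) and (28) hold. Suppose that*

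$$\ell<1,\qquad \mu+\frac{2\nu}{\sqrt{1-\ell}}<1. \tag{29}$$

*(a) If $f(x)-f_*\ge c\|x-x^*\|^2$ near $x^*$ for some $c>0$, then method (5) converges locally and at least R-linearly.*

*(b) If $F'$ and $G(\cdot,\cdot)$ are continuously differentiable near $x^*$ and $(x^*,x^*)$, and $x^*$ is an isolated stationary point, then method (5) converges locally.*

**Proof.** *Step 1. Linearization.* There are matrices $S,Z_1,Z$ such that

$$(F'(x)-F'(0))^TR_*=Sx+o(\|x\|),\qquad (G(x,y)-G(0,0))^TR_*=Z_1x+Zy+o(\|x\|+\|y\|).$$

The matrix $S$ is the Hessian of $\langle R_*,F\rangle$ at $0$, so it is symmetric.

By (4), $G(x,y)(x-y)=G(x,0)x-G(y,0)y$. Take the inner product with $R_*$ and compare the second-order terms:

$$\langle Z_1x+Zy,x-y\rangle=\langle Z_1x,x\rangle-\langle Z_1y,y\rangle.$$

The mixed terms give $Z_1=Z^T$. By (28),

$$\|S\|\le\ell,\qquad \|Z^Ta+Zb\|\le\mu\|a+b\|+\nu(\|a\|+\|b\|). \tag{30}$$

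Moreover, $f(x)-f_*=\frac12\langle Wx,x\rangle+o(\|x\|^2)$ with $W=I+S+Z+Z^T$. Hence $W$ is positive semidefinite, and it is positive definite in case (a).

The iteration map $\Psi:(x_n,x_{n-1})\mapsto(x_{n+1},x_n)$ is defined near its fixed point $0$. Since

$$A(x,y)^TR(x)=(I+S+Z^T)x+Zy+o(\|x\|+\|y\|),$$

it is differentiable there, with derivative

$$C=\begin{pmatrix}-(S+Z^T)&-Z\\ I&0\end{pmatrix}.$$

*Step 2. The spectrum of $C$.* A number $z$ is an eigenvalue exactly when

$$\big(z^2I+z(S+Z^T)+Z\big)w=0 \tag{31}$$

for some unit vector $w\in\mathbb C^p$. For $z=1$, the matrix in (31) is $W$.

Suppose that (31) holds with $z=e^{2i\psi}$, $0<\psi<\pi$. Multiplication by $e^{-i\psi}\bar w^T$ gives

$$e^{3i\psi}+\alpha e^{i\psi}+\beta=0,\qquad \alpha=\bar w^TSw,\qquad \beta=\bar w^T(e^{i\psi}Z^T+e^{-i\psi}Z)w.$$

Both $\alpha$ and $\beta$ are real, and $|\alpha|\le\ell$. The imaginary part yields $4\cos^2\psi=1-\alpha\ge1-\ell$. The real part then yields $\beta=2\cos\psi$.

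Apply (30) to $a=\operatorname{Re}(e^{i(t+\psi)}w)$ and $b=\operatorname{Re}(e^{i(t-\psi)}w)$, and take root mean squares over $t\in[0,2\pi]$. The root mean square of $\|\operatorname{Re}(e^{it}u)\|$ is $\|u\|/\sqrt2$ for every $u\in\mathbb C^p$. Minkowski's inequality therefore gives

$$2|\cos\psi|=|\beta|\le\|(e^{i\psi}Z^T+e^{-i\psi}Z)w\|\le2\mu|\cos\psi|+2\nu.$$

Hence $1\le\mu+2\nu/\sqrt{1-\ell}$, contrary to (29). So $1$ is the only possible eigenvalue on the unit circle.

Replace $(S,Z)$ by $(tS,tZ)$ with $0\le t<1$. Then (30) still holds, and $W$ becomes the positive definite matrix $(1-t)I+tW$. Thus no eigenvalue lies on the unit circle. At $t=0$ all eigenvalues vanish. By continuity, every eigenvalue $z\ne1$ of $C$ satisfies $|z|<1$.

If $1$ is an eigenvalue, it is semisimple. Otherwise $(C-I)(y_1,y_2)=(w,w)$ for some real $y_1,y_2$ and $w\ne0$ with $Ww=0$. This gives $-Wy_1+Zw=w$, so $\langle Zw,w\rangle=\|w\|^2$. But $Ww=0$ implies $2\langle Zw,w\rangle=-\|w\|^2-\langle Sw,w\rangle<0$, a contradiction.

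It follows that $\|C^k-C^{k-1}\|$ decays geometrically, and

$$c_0:=1+\sum_{k\ge1}\|C^k-C^{k-1}\|<\infty.$$

*Step 3. Case (a).* Here $W$ is invertible, so $C$ has spectral radius less than $1$. Ostrowski's theorem [2, Section 10.1] states that a fixed point at which the iteration map has a Fréchet derivative of spectral radius less than $1$ attracts all nearby points at least R-linearly. This proves (a).

*Step 4. Case (b).* Conditions (8) and (10) hold near $0$ with some finite constants. We use those constants only to define $K$. Steps 1 and 2 of the proof of Theorem 1 then apply for small $\rho$, and we keep their notation. Below, $o(1)$ tends to zero as $\rho\to0$, uniformly in $n$ and in the iterates.

Let $x_{-1},\dots,x_n\in\Omega(\rho)$ and $X^2=\sum_{j=0}^{n+1}\|d_j\|^2$. By (18) and continuous differentiability, the vectors $u_j=(d_{j+1},d_j)$ satisfy

$$u_j=Cu_{j-1}+g_j,\qquad \|g_j\|\le o(1)(\|d_{j+1}\|+\|d_j\|+\|d_{j-1}\|),\qquad 1\le j\le n.$$

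Therefore

$$u_j-u_{j-1}=(C^j-C^{j-1})u_0+g_j+\sum_{i=1}^{j-1}(C^{j-i}-C^{j-i-1})g_i.$$

Young's convolution inequality gives

$$\sum_{j=1}^n\|d_{j+1}-d_j\|^2\le2c_0^2J_0^2+o(1)X^2. \tag{32}$$

For small $\rho$, we have $2\langle R_*,\tau_j\rangle\ge-(\ell+o(1))\|d_j\|^2\ge-\|d_j\|^2$. Hence (19) implies

$$\|d_j\|^2+\|d_{j+1}\|^2\le\|d_{j+1}-d_j\|^2+2(f_{j-1}-f_j)+7\varepsilon J_j^2.$$

Summing over $j=1,\dots,n$ and using (32), we find

$$X^2+2(f_n-f_*)\le(2c_0^2+1)J_0^2+2(f_0-f_*)+o(1)X^2.$$

Fix $\rho$ so that the last term is at most $X^2/2$. Then (21) holds with $\kappa^2=4c_0^2+2$. Since $E_0\to0$ as $x_{-1},x_0\to0$, condition (22) holds for all initial points near $0$. This proves (b). $\square$

**Corollary 2.** *Let (6) and (7) hold, and let the data be twice differentiable at $x^*$. Assume the hypothesis of (a) or (b) in Theorem 2. Then method (5) converges locally if*

$$BL_0\eta+4(BM_0\eta)^2<1. \tag{33}$$

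*If the divided difference is symmetric, it suffices that*

$$B\max\{L_0,M_0\}\,\eta<1. \tag{34}$$

**Proof.** Differentiating (7) gives (28) with $(L,M,N)=(L_0,0,M_0)$. In the symmetric case $G_1=G_2$, so (28) also holds with $(L_0,M_0,0)$. $\square$

**Remark 3.** Condition (3) implies both (33) and (34). It also makes $W$ positive definite, because $\|S+Z+Z^T\|\le B(L_0+2M_0)\eta$. For twice differentiable data, Corollary 2 therefore contains the local convergence assertion of [6, Theorem 1]. The range of $\eta$ is strictly larger whenever $L_0,M_0>0$. For $L_0=M_0$, condition (34) triples it.

**Theorem 3.** *Let $0\le\ell<1$ and $\mu,\nu\ge0$ satisfy $\mu+2\nu/\sqrt{1-\ell}>1$. There are polynomial $F$, $G$ and $G(\cdot,\cdot)$, with $p=2$, $m=3$ and $B=\eta=1$, such that:*

*(i) conditions (8) and (10) hold everywhere with $(L,M,N)=(\ell,\mu,\nu)$, and (7) and (9) hold with $L_0=\ell$ and $M_0=M_1=\mu+\nu$;*

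*(ii) $f$ is strongly convex, and the divided difference is symmetric if $\nu=0$;*

*(iii) for almost every pair $(x_0,x_{-1})$, method (5) does not converge to the minimizer.*

**Proof.** Choose $\psi\in(0,\pi/2)$ with $2\cos\psi=\sqrt{1-\ell}$. Let $Q$ be the rotation of $\mathbb R^2$ through $\psi$, and put $Z=\mu I+\nu Q$. Define

$$F(x)=\begin{pmatrix}x\\1+\frac\ell2\|x\|^2\end{pmatrix},\qquad G(x)=\begin{pmatrix}0\\ \langle Zx,x\rangle\end{pmatrix},\qquad G(x,y)=\begin{pmatrix}0\\(Z^Tx+Zy)^T\end{pmatrix}.$$

Equation (4) holds by expansion. The transposed last row of $G(x,y)-G(y,z)$ is

$$\mu(x-z)+\nu Q^T(x-y)+\nu Q(y-z).$$

Together with $\|Z\|\le\mu+\nu$, this gives (i).

Write $\zeta=\mu+\nu e^{i\psi}=\xi+i\chi$, so that $\xi>0$ and $\chi\ge0$. Then

$$f(x)=\tfrac12\|x\|^2+\tfrac12\big(1+(\tfrac\ell2+\xi)\|x\|^2\big)^2.$$

This function is strongly convex with minimizer $0$. Also $Z=Z^T$ if $\nu=0$, which proves (ii).

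Here $S=\ell I$. By (31), the roots $z_1,z_2$ of $z^2+bz+\zeta$, where $b=\ell+\bar\zeta$, are eigenvalues of $C$. Suppose that both lie in the closed unit disc. Then $|\zeta|\le1$, and we have the Schur–Cohn inequality

$$|b-\zeta\bar b|=\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|\le(|z_1|+|z_2|)(1-|\zeta|)\le1-|\zeta|^2.$$

Direct expansion gives

$$(1-|\zeta|^2)^2-|b-\zeta\bar b|^2=(1+\ell+2\xi)\big[(1-\ell)(1-\xi)^2-(3+\ell)\chi^2\big].$$

Since $3+\ell=4\sin^2\psi$ and $\xi\le1$, it follows that $\chi\sin\psi\le(1-\xi)\cos\psi$. This is $\mu\cos\psi+\nu\le\cos\psi$, contrary to the hypothesis. So $C$ has an eigenvalue outside the closed unit disc.

We finish with a standard argument, used for gradient descent in [14]. We have $A(x,y)^TA(x,y)\succeq I$, so $\Psi$ is real analytic on $\mathbb R^4$. Moreover $|\det\Psi'(0)|=|\zeta|^2\ne0$. Thus $\det\Psi'\ne0$ almost everywhere, and preimages of null sets under $\Psi$ are null.

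By the center-stable manifold theorem [13, Theorem III.7], the points whose forward orbits remain in a small neighborhood of $0$ lie in a $C^1$ disc. Its dimension is the number of eigenvalues of $C$ of modulus at most $1$, counted with multiplicity. This number is less than $4$, so the disc is null. Every orbit converging to $0$ eventually enters the disc. Its initial pair therefore lies in a countable union of null sets, which proves (iii). $\square$

**Remark 4.** The restriction on $\ell$ is also needed. For $\ell>1$, the same $F$ with $G\equiv0$ gives a Gauss-Newton map with derivative $-\ell I$ at the minimizer, which is then repelling. Hence the thresholds in (29), (33) and (34) are sharp. So is the threshold in (13) when $L=0$. We do not decide the cases of equality. For $0<\ell<1$, we also do not know the exact threshold under (8) and (10) alone. It lies between those in (13) and (29).

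## 5. Numerical Examples

In all examples $p=1$, $m=2$, $x^*=0$ and $B=\eta=1$. The reported values come from closed formulas.

**Example 1.** Under the hypotheses of [6] alone, the threshold in (3) cannot be raised, so an additional assumption such as isolation is needed. Let $L_0+2M_0>1$ and, for $k>2$, put

$$h(x)=\frac{x^2(1+\sin(k\ln|x|))}{k+4},\quad h(0)=0,\qquad F=(x,\,1+L_0h)^T,\qquad G=(0,\,2M_0h)^T.$$

Then $h\ge0$, $|h'(x)|\le|x|$, and $h'$ is Lipschitz. Thus (7) holds, (8) and (9) hold with some constants, and $f(x)\ge f_*+x^2/2$.

Where $\cos(k\ln|x|)=1$, we have $f'(x)/x>0$. Where this cosine equals $-1$,

$$f'(x)/x\le1-(L_0+2M_0)\frac{k-2}{k+4},$$

which is negative for large $k$. Stationary points then accumulate at $0$, so (5) does not converge locally.

**Example 2.** Let $F=(x,\,1+x^2/4)^T$ and $G=(0,\,\frac12\max\{x,0\}^2)^T$. The function $G$ is not twice differentiable at $0$, and the left side of (3) is at least $3/2$. Theorem 1 applies with $\ell=\mu=1/2$, $\nu=0$, $\sigma=1$ and $\Theta=(2-\sqrt3)/4$. The convergence is at least R-linear.

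**Example 3.** Let $F=(x,1)^T$ and $G=(0,-x^2/2)^T$. Then $f=1/2+x^4/8$ has a degenerate minimizer, and (3) fails because $M_0\ge1/2$. Theorem 1 gives local convergence, with $\Theta=1/2$.

**Example 4.** Let $F=(x,\,1+\ell x^2/2)^T$ and $G=(0,\,\mu x^2)^T$. The smallest possible left side of (3) is $\ell+2\mu$. This is also the modulus of the derivative of the Gauss-Newton map at $0$. The corresponding factor for (5) is the largest modulus of a root of $z^2+(\ell+\mu)z+\mu$. Table 1 compares the two. In its last three rows, (3) fails and the minimizer repels the Gauss-Newton method, while (5) converges locally.

**Table 1.** Criteria and local linear factors for Example 4.

| $(\ell,\mu)$ | Condition (3) | $\Theta$ in (13) | Condition (34) | Gauss-Newton factor | Factor of (5) |
|---|---|---|---|---|---|
| (0.2, 0.2) | holds | 0.604 | holds | 0.6 | 0.447 |
| (0, 0.75) | fails | 0.250 | holds | 1.5 | 0.866 |
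| (0.5, 0.5) | fails | 0.067 | holds | 1.5 | 0.707 |
| (0.9, 0.9) | fails | −0.292 | holds | 2.7 | 0.949 |

## 6. Conclusions

At minimizers with quadratic growth and twice differentiable data, the sharp residual condition for method (5) in terms of $B,L_0,M_0,\eta$ is (33). For symmetric divided differences it is (34). Under Lipschitz-type conditions alone, (13) gives convergence, with an explicit radius, at every minimizer that is an isolated stationary point. A symmetric divided difference can therefore give convergence where the exact Jacobian does not.

## References

1. Dennis, J.E.; Schnabel, R.B. *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*; SIAM: Philadelphia, PA, USA, 1996.
2. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
3. Ferreira, O.P.; Gonçalves, M.L.N.; Oliveira, P.R. Local convergence analysis of the Gauss-Newton method under a majorant condition. *J. Complex.* **2011**, *27*, 111–125.
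4. Ren, H.; Argyros, I.K. Local convergence of a secant type method for solving least squares problems. *Appl. Math. Comput.* **2010**, *217*, 3816–3824.
5. Shakhno, S.M.; Shunkin, Y.V. One combined method for solving nonlinear least squares problems. *Visnyk Lviv Univ. Ser. Appl. Math. Inform.* **2017**, *25*, 38–48.
6. Argyros, I.; Shakhno, S.; Shunkin, Y. Improved convergence analysis of Gauss-Newton-Secant method for solving nonlinear least squares problems. *Mathematics* **2019**, *7*, 99.
7. Argyros, I.K.; Shakhno, S.; Iakymchuk, R.; Yarmola, H.; Argyros, M.I. Gauss–Newton–Secant method for solving nonlinear least squares problems under generalized Lipschitz conditions. *Axioms* **2021**, *10*, 158.
8. Argyros, I.K.; Shakhno, S. Local convergence analysis of the Gauss-Newton-Kurchatov method. arXiv:1906.03505, 2019.
9. Schmidt, J.W. Eine Übertragung der Regula Falsi auf Gleichungen in Banachräumen. *Z. Angew. Math. Mech.* **1963**, *43*, 1–8, 97–110.
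10. Taylor, A.B.; Hendrickx, J.M.; Glineur, F. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* **2017**, *27*, 1283–1313.
11. Lessard, L.; Recht, B.; Packard, A. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* **2016**, *26*, 57–95.
12. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
13. Shub, M. *Global Stability of Dynamical Systems*; Springer: New York, NY, USA, 1987.
14. Lee, J.D.; Simchowitz, M.; Jordan, M.I.; Recht, B. Gradient descent only converges to minimizers. *Proc. Mach. Learn. Res.* **2016**, *49*, 1246–1257.
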